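# The Exact Price of Noisy Verification in Online Preference Aggregation with Selfish Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile crowdsourcing platform reweighs its workers against verified labels, and these labels can be wrong. For labels flipped with probability at most $\epsilon$, Hao and Duan bound the time-average regret over $T$ slots by $2\epsilon+O(T^{-1/2})$. We determine how far the term $2\epsilon$ can be lowered. When the noise channel is fixed but unknown, we characterize all attainable regret guarantees by one inequality for each pair of channels. For symmetric flips the optimum is exactly $\epsilon^2/4$. It is attained by a mechanism that learns how workers' reports should be distorted, whereas every fixed correction of the score loses order $\epsilon$. The characterization is unchanged when only one worker reports per slot. When the flip rate may vary between prompts, the optimum is $\epsilon/(3\sqrt3)+O(\epsilon^2)$ with selfish workers, but exactly $\epsilon^2/(4(1-\epsilon)^2)$ with honest ones.

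## I. Introduction

Mobile crowdsourcing platforms can fine-tune a large language model (LLM) on a weighted average of workers' preference feedback. Since workers value their weights, the platform must update the weights with incentives in mind. Hao and Duan [1] give a truthful update with regret $O(\sqrt{T\ln N})$ for $N$ workers. It scores each report against infrastructure data, such as road sensors or decoded packets.

Such data contain errors, which both mislead the platform and change what a selfish worker wants to report. Proposition 3 of [1] addresses this. If each verified label is flipped with probability at most $\epsilon$, then reports move by at most $\epsilon$ and the time-average regret is at most $2\epsilon+O(T^{-1/2})$. Over a long horizon only the first term matters. We call the best possible value of that term the *regret floor*, and ask:

- *Q1. What is the regret floor when the flip rate is fixed but unknown?*

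Sensor quality also varies with time and place, which leads to a second question:

- *Q2. When the flip rate varies between prompts, how much of the floor is due to workers' selfishness?*

Our main results are as follows.

- *A complete characterization for a fixed channel:* For any family of binary channels with error rates bounded away from $1/2$, Theorem 1 identifies which time-average regrets can be guaranteed simultaneously. For symmetric flips the floor is $\epsilon^2/4$. A mechanism that, like that of [1], is given no bound on the true rate $e$ can attain $e^2$. This is optimal among mechanisms with sublinear regret on clean labels.
- *Extension to limited worker feedback:* The same characterization holds with one report per slot (Theorem 2). Here the platform needs workers to misreport, since exact reports force a floor of order $\epsilon$.
- *A separation under drifting noise:* If the rate varies, the constant $2$ can be lowered to $1/(3\sqrt3)$ for small $\epsilon$ and no further, even with payments and arbitrary messages. With honest workers the floor remains quadratic (Theorem 3).

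The table lists the floors for symmetric flips, where $\delta=\epsilon/(1-\epsilon)$.

| Setting | Honest workers | Selfish workers |
|---|---|---|
| Fixed rate, full feedback | $\epsilon^2/4$ | $\epsilon^2/4$ |
| Fixed rate, limited feedback | at least $\delta/8$ | $\epsilon^2/4$ |
| Drifting rate, full feedback | $\delta^2/4$ | $\epsilon/(3\sqrt3)+O(\epsilon^2)$ |

Section II discusses earlier work, Section III gives the model, and Section IV treats two benchmarks. Section V proves the characterization. Sections VI and VII cover limited feedback and drifting noise, and Section VIII concludes.

## II. Related Work

*Online learning with selfish experts.* Roughgarden and Schrijvers [2] introduced experts who maximize unnormalized weights, which is the type of utility used in [1] and here. Later work studies selection probabilities, for myopic experts [3], [4] and forward-looking experts [5]. These models score the experts against the true outcome. The bound of [1] is the only one we know for this aggregation problem under noisy verification.

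*Scoring and learning with noisy labels.* A known channel can be inverted to obtain unbiased losses [6], [7] and proper scores [8]. Liu, Wang and Chen [8] also estimate error rates from conditionally independent peers, a structure that our model lacks. Liu and Helmbold [9] bound regret linearly in the error of the estimated noise rates. Resler and Mansour [10] compare constant and varying noise for binary losses, and [11] treats bounded noise in online classification. The closest formulation is that of Gemelos, Sigurjónsson and Weissman [12], who study minimax denoising under an uncertain channel, without strategic agents.

*Techniques that we borrow.* Proposition 1 is a two-point bound in the style of constrained risk inequalities [13]. The matching algorithm uses a Blackwell-type condition [14], and lets each candidate judge the platform by its own loss, as in [15]. Section VI uses an exploration bonus in the spirit of [4], [16]. Section VII uses linearized losses [17] and Vovk's equalizing prediction for the square loss [18].

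## III. System Model and Problem Formulation

### A. System Model with Noisy Verification

We follow [1]. There are $N\ge2$ workers and $T\ge2$ slots. Slot $t$ has $m_t\ge1$ prompts, each with a true label $p\in\{0,1\}$. We omit prompt indices and write $\langle\cdot\rangle_t$ for the average over the prompts of slot $t$.

*1) Stage I. Feedback:* For each prompt, worker $i$ holds a belief $P_i\in[0,1]$ and reports $r_i\in[0,1]$.

*2) Stage II. Aggregation:* The platform outputs $a=\sum_i\pi_i^tr_i$ as the fine-tuning label. Here $\pi_i^t=w_i^t/W^t$, $W^t=\sum_iw_i^t$ and $w_i^1=1$.

*3) Stage III. Verification:* The platform sees a verified label $\tilde p\in\{0,1\}$ for each prompt, and chooses the next weights from the history.

A *channel* $c=(c_0,c_1)$ flips label $0$ with probability $c_0$ and label $1$ with probability $c_1$, independently across prompts. The platform knows only a nonempty set $\mathcal C\subseteq[0,\epsilon]^2$ of possible channels, where $0<\epsilon<1/2$. The main examples are the symmetric family $\mathcal S_\epsilon=\{(e,e):0\le e\le\epsilon\}$, used in the proofs of [1], and the full family $\mathcal A_\epsilon=[0,\epsilon]^2$. Put
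$$\kappa=1-2\epsilon,\qquad \delta=\epsilon/(1-\epsilon).$$

We identify $c$ with the affine map $c(P)=c_0+(1-c_0-c_1)P$, whose slope is at least $\kappa$. Thus $\mathbb E\tilde p=c(p)$. Let $c^{-1}$ be its affine inverse, and let $c^\dagger(z)$ be $c^{-1}(z)$ clipped to $[0,1]$. The interval $c^{-1}([0,1])$ contains $[0,1]$ and has length at most $1/\kappa$, so
$$|c^{-1}(z)-x|\le1/\kappa\qquad\text{for }x,z\in[0,1].\tag{1}$$

An *instance* fixes all labels, beliefs and channels in advance. The noise is *fixed* if all prompts share one channel, and *drifting* if each prompt may have its own channel in $\mathcal C$. Regret is measured on true labels and true beliefs:
$$R=\mathbb E\sum_t\langle(a-p)^2\rangle_t-L^*,\qquad L^*=\min_i\sum_t\langle(P_i-p)^2\rangle_t .$$

### B. Dynamic Game Formulation

As in Proposition 3(a) of [1], a worker knows the channel and takes it into account. He regards the labels as independent Bernoulli$(P_i)$ variables, never observes them directly, and maximizes $\mathbb E\sum_{t=1}^Tw_i^t$. He therefore expects each verified label to equal $1$ with probability
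$$q_i=c(P_i).$$
Under any mechanism, the workers' expected utilities depend on the instance only through the numbers $q_i$.

**Definition 1 (Selfish and Honest Workers).** Selfish workers play an equilibrium of the induced game. If there are several, the choice may depend on the numbers $q_i$, which determine the game, but on nothing else about the instance. Honest workers report $r_i=P_i$.

The condition on equilibrium choice stops a mechanism from learning the channel through favourable tie-breaking. In each of our mechanisms, backward induction determines all reports uniquely in slots $t<T$, and we evaluate that solution. As in [1], the reports of slot $T$ affect no utility. Our upper bounds treat them like earlier reports, which changes $R$ by at most $1$.

**Definition 2 (Regret Profile and Floor).** Let $R_T(c)$ be a mechanism's supremum regret over instances with fixed channel $c$. A *profile* $f:\mathcal C\to[0,\infty)$ is *attainable* if some sequence of mechanisms satisfies $\limsup_TR_T(c)/T\le f(c)$ for all $c\in\mathcal C$. The *floor* of a class of instances is the infimum over mechanisms of $\limsup_T\sup R/T$, with the supremum taken over that class.

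We use the standard guarantee for the Prod update [19]. Start $n$ weights at $1$. In slot $t$ multiply the $k$th weight by $1-\alpha\ell_k^t$, where $\ell_k^t\in[-1,1]$ and $\alpha=\min\{1/2,\sqrt{\ln n/T}\}$. For every loss sequence and every $k$, the normalized weights $\pi^t$ satisfy
$$\sum_t(\pi^t\cdot\ell^t-\ell_k^t)\le4\sqrt{T\ln n}.\tag{2}$$
This combines the usual bound $\ln n/\alpha+\alpha T$ with the trivial bound $2T$.

## IV. Benchmark Schemes

*Benchmark 1* is the mechanism of [1]. It runs Prod on the losses $\langle(r_i-\tilde p)^2\rangle_t$ and induces the report $q_i$. *Benchmark 2* uses the surrogate score [7], [8] for a guessed channel $c'$, and induces the report $c'^\dagger(q_i)$.

Both are *static*, meaning that the induced report is one fixed function of $q_i$.

**Lemma 1.** Every static mechanism has time-average regret at least $\epsilon/(3\sqrt3)-o(1)$ on some instance with a fixed channel in $\mathcal S_\epsilon$.

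Appendix A contains the proof. The order $\epsilon$ in [1] is thus correct for that mechanism, and a better guess of the flip rate cannot improve it.

## V. Optimal Mechanism Design and Analysis for a Fixed Channel

### A. A Lower Bound for All Mechanisms

Define the largest difference in belief that two channels can conceal:
$$D(c,c')=\max\{|P-P'|:\ P,P'\in[0,1],\ c(P)=c'(P')\}.$$
The set is nonempty because $c([0,1])$ and $c'([0,1])$ both contain $1/2$.

**Proposition 1.** For selfish or honest workers, every mechanism satisfies
$$\sqrt{R_T(c)/T}+\sqrt{R_T(c')/T}\ge D(c,c')\qquad\text{for all }c,c'\in\mathcal C.$$
This holds with arbitrary payments, randomization and aggregation rules and, for selfish workers, with arbitrary messages.

The proof is in Appendix B. Every attainable profile therefore satisfies
$$\sqrt{f(c)}+\sqrt{f(c')}\ge D(c,c')\qquad\text{for all }c,c'\in\mathcal C.\tag{3}$$
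This condition comes from pairs of i.i.d. instances. We now show that it suffices against all sequences and all channels at once.

### B. Combining Candidate Channels

Fix $f$ satisfying (3). Since $D\le1$, we may replace $f$ by $\min\{f,1\}$.

Partition $[0,\epsilon]^2$ into $T^2$ equal squares. From each square that meets $\mathcal C$, choose a channel of $\mathcal C$ whose $f$-value is within $1/T$ of the infimum there. Let $\mathcal G$ be the set of these representatives. The representative $c'$ of a channel $c$ satisfies
$$f(c')\le f(c)+\frac1T,\qquad |c'^{-1}(c(P))-P|\le\frac1{\kappa T}\quad\text{for }P\in[0,1].\tag{4}$$

Consider a finite set $H$ of *candidates*. Candidate $h$ has a channel $c_h\in\mathcal G$, and supplies a forecast $X_h\in[0,1]$ for each prompt before verification. Given a distribution $\gamma$ on $H$, let $\hat a=\sum_h\gamma_hX_h$. For $z\in[0,1]$ and a *stake* $\theta_h\in[-2/\kappa,2/\kappa]$, put $Y_h=c_h^{-1}(z)$ and
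$$g_h(z)=(\hat a-Y_h)^2-(X_h-Y_h)^2-f(c_h)+\big(\max\{\theta_h,0\}-\theta_hY_h\big).\tag{5}$$
This function is affine in $z$. By (1), $|g_h|\le2/\kappa+1+2/\kappa^2\le5/\kappa^2$.

At $z=\tilde p$, the first two terms estimate the regret against $h$, on the assumption that $c_h$ is the true channel. The third is the regret that we allow. The last is a side bet, whose mean is nonnegative if $c_h$ is true. It lets the platform take weight from a candidate when the verified labels are more predictable than that candidate's noise permits.

**Lemma 2.** For all $\gamma$ and $(X_h)$, there are stakes such that $\sum_h\gamma_hg_h(z)\le0$ for both $z=0$ and $z=1$.

*Proof.* We first claim that $|c^\dagger(z)-c'^\dagger(z)|\le D(c,c')$ for all $z\in[0,1]$. On the interval $J=c([0,1])\cap c'([0,1])$ this is the definition of $D$. From the right endpoint of $J$ onward, one of the two functions equals $1$, while the other is nondecreasing and at most $1$. Hence the gap does not grow there. The left side is symmetric.

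Now fix $z\in[0,1]$. By the claim and (3), the intervals with centres $c_h^\dagger(z)$ and radii $\sqrt{f(c_h)}$ intersect pairwise, and each meets $[0,1]$. Finitely many pairwise intersecting intervals have a common point. So some $\xi\in[0,1]$ satisfies $(c_h^\dagger(z)-\xi)^2\le f(c_h)$ for all $h$. Let $v_h$ be the distance from $Y_h$ to $[0,1]$. By (1),
$$(Y_h-\xi)^2\le f(c_h)+2v_h/\kappa .$$
Taking moments over $h\sim\gamma$, we obtain
$$\begin{aligned}\sum_h\gamma_h\big[(\hat a-Y_h)^2-(X_h-Y_h)^2\big]&=2\operatorname{Cov}(X,Y)-\operatorname{Var}X\\&\le\operatorname{Var}Y\\&\le\sum_h\gamma_h\big[f(c_h)+2v_h/\kappa\big].\end{aligned}$$
The minimum of the last term of (5) over $\theta_h$ is $-2v_h/\kappa$. Therefore $\min_\theta\sum_h\gamma_hg_h(z)\le0$ for every $z\in[0,1]$.

This sum is continuous, convex in $\theta$ and affine in $z$, and both variables range over compact convex sets. By the minimax theorem, one choice of $\theta$ works for all $z$. ∎

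The stakes can be found by a linear program. The *combination rule* chooses them for every prompt before verification, and obtains $\gamma^t$ by running Prod on the losses $-\kappa^2\langle g_h(\tilde p)\rangle_t/5$.

**Lemma 3.** Suppose that the channel is fixed at $c$ and that $c_h$ is its representative. Then
$$\mathbb E\sum_t\langle(\hat a-p)^2-(X_h-p)^2\rangle_t\le f(c)T+\kappa^{-2}\big(20\sqrt{T\ln|H|}+5\big).$$

*Proof.* By Lemma 2, the $\gamma^t$-average of the Prod losses is nonnegative in every slot. Thus (2) gives $\sum_t\langle g_h(\tilde p)\rangle_t\le20\kappa^{-2}\sqrt{T\ln|H|}$.

Conditional on everything before verification, $g_h(\tilde p)$ has mean $g_h(c(p))$. At that argument, $Y_h$ is within $1/(\kappa T)$ of $p$ by (4). The slope of (5) in $Y_h$ is at most $4/\kappa$ in absolute value, and the side bet is nonnegative at $Y_h=p$. Hence
$$g_h(c(p))\ge(\hat a-p)^2-(X_h-p)^2-f(c)-\frac1T-\frac4{\kappa^2T}.$$
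Summing over slots proves the lemma. ∎

### C. The Mechanism

**Definition 3 (Online Recalibrated Aggregation Mechanism).** Take $H=\mathcal G$. In slot $t$:

1. The platform announces the increasing bijection of $[0,1]$ given by
$$\phi^t(z)=\frac zT+\Big(1-\frac1T\Big)\sum_h\gamma_h^tc_h^\dagger(z).$$
2. It collects the reports, outputs $a=\sum_i\pi_i^tr_i$, and computes $z_i=(\phi^t)^{-1}(r_i)$.
3. It runs the combination rule with $X_h=\sum_i\pi_i^tc_h^\dagger(z_i)$. It also sets
$$w_i^{t+1}=w_i^t\big(1-\alpha\langle(z_i-\tilde p)^2\rangle_t\big),\qquad\alpha=\min\{1/2,\sqrt{\ln N/T}\}.$$

The weight update is that of [1], applied to $z_i$. Equivalently, the platform could leave the scoring of [1] unchanged and apply $\phi^t$ to each report before averaging. We use the form above so that the output remains a weighted average of reports.

**Proposition 2.** In every slot $t<T$, whatever the others do, worker $i$'s unique optimal report is $r_i=\phi^t(q_i)$. If $\mathcal C=\mathcal S_\epsilon$, then $|r_i-P_i|\le\epsilon$.

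The proof is in Appendix C. The bound on misreporting in [1] is thus preserved.

**Theorem 1.** For a fixed channel, with either selfish or honest workers, a profile $f$ is attainable if and only if it satisfies (3). If it does, the mechanism of Definition 3 guarantees, against selfish workers and for every $c\in\mathcal C$,
$$R_T(c)\le f(c)T+O\big(\kappa^{-2}\sqrt{T\ln(NT)}\big),$$
with an absolute implied constant.

*Proof.* Necessity is Proposition 1. For sufficiency, let the true channel $c$ have slope $\lambda\ge\kappa$ and representative $c_h$. By Proposition 2, $z_i=c(P_i)$, so
$$\mathbb E(z_i-\tilde p)^2=\lambda^2(P_i-p)^2+\operatorname{Var}\tilde p.\tag{6}$$
The last term is the same for all workers, and $\pi^t$ is determined before slot $t$. Taking expectations in (2) therefore gives
$$\mathbb E\sum_t\sum_i\pi_i^t\langle(P_i-p)^2\rangle_t\le L^*+4\kappa^{-2}\sqrt{T\ln N}.$$
By (4), $X_h$ is within $1/(\kappa T)$ of $\sum_i\pi_i^tP_i$. Convexity then yields
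$$\mathbb E\sum_t\langle(X_h-p)^2\rangle_t\le L^*+4\kappa^{-2}\sqrt{T\ln N}+2/\kappa .$$
Add Lemma 3 to this inequality. Finally, $a=\sum_i\pi_i^t\phi^t(z_i)$ is within $1/T$ of $\hat a$, which adds at most $2$ to the total loss. This proves the bound.

For honest workers, take $H=[N]\times\mathcal G$ and give candidate $(i,c')$ the channel $c'$ and the forecast $P_i$. Set $w_i^t=N\sum_{c'}\gamma^t_{(i,c')}$. Then $a=\hat a$, and Lemma 3 applies to the best worker paired with the representative of $c$. ∎

**Corollary 1.** For a fixed channel:

(a) The floor is exactly $\epsilon^2/4$ for $\mathcal S_\epsilon$, and exactly $\delta^2/4$ for $\mathcal A_\epsilon$.

(b) A mechanism that is given no bound on the symmetric flip rate attains time-average regret at most $e^2+o(1)$ at every rate $e<1/2$. Every mechanism with sublinear regret at rate $0$ has worst-case time-average regret at least $e^2-o(1)$ at rate $e$.

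*Proof.* For symmetric rates $e'\le e$, the gap defining $D$ is largest at $P=1$. Hence $D=(e-e')/(1-2e')\le e$, with equality at $e'=0$.

In $\mathcal A_\epsilon$, the equation $c(P)=q$ forces $(q-\epsilon)/(1-\epsilon)\le P\le q/(1-\epsilon)$. Both ends occur at $q=1/2$, so the largest value of $D$ is $\delta$. The least constant profile satisfying (3) is $(\sup D)^2/4$, which proves (a).

For (b), the profile $f(e)=e^2$ satisfies (3). For $T\ge3$, apply Theorem 1 to the symmetric family with $\kappa=1/\ln T$. This family eventually contains every $e<1/2$, and the remainder is $o(T)$. The converse is Proposition 1 with $e'=0$. ∎

For example, at $\epsilon=0.05$ the bound of [1] is $0.1$. Every static mechanism loses at least $0.0096$ per slot, while the floor is $0.000625$.

## VI. Extension to Limited Worker Feedback

In the limited-feedback model of [1], the platform draws one worker $I_t\sim\pi^t$, sees only his reports, and outputs $a=r_{I_t}$. The weight update given there cannot serve as our starting point, because as stated it has linear regret even without noise (Appendix D). We use a different update.

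**Definition 4 (Online Recalibrated Selection Mechanism).** The platform announces $\phi^t$ as in Definition 3 and runs the combination rule with $X_h=c_h^\dagger(z_{I_t})$. With $G_i^t=1-\langle(z_i-\tilde p)^2\rangle_t$ and $\beta=\sqrt{\ln N/((N+1)T)}$, it sets
$$w_i^{t+1}=w_i^t+W^t\big(\beta G_i^t\,\mathbf 1\{I_t=i\}+\beta^2\big).$$

The factor $W^t$ makes the expected update linear in the weights. As a result, a worker cannot profit from changing who is selected later.

**Theorem 2.** With limited feedback, a fixed channel and selfish workers, $f$ is attainable if and only if it satisfies (3). In that case the mechanism of Definition 4 induces $z_i=q_i$ and guarantees
$$R_T(c)\le f(c)T+O\big(\kappa^{-2}(\sqrt{NT\ln N}+\sqrt{T\ln T})\big).$$

**Proposition 3.** With limited feedback, a fixed channel in $\mathcal S_\epsilon$ and honest workers, the floor is at least $\delta/8$.

Both are proved in Appendix D. A platform that must adopt the selected report is therefore better off with selfish workers, whose reports it can recalibrate through their incentives.

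## VII. Extension to Drifting Noise

We return to full feedback and let each prompt have its own channel. Now the distortion in a worker's report can change at every prompt, and the platform cannot learn to undo it.

For $0\le l\le u\le1$, write $b=(l+u)/2$ and $d=u-l$, and define
$$\rho(l,u)=\tfrac12\big[1+l^2-(1-u)^2\big],\qquad\sigma(l,u)=b(1-b)\,d(2-d).$$
We have $\rho-l=d(1-b)$ and $u-\rho=db$, from which
$$\rho^2-l^2=(1-\rho)^2-(1-u)^2=\sigma.\tag{7}$$
Thus, on either label, the forecast $\rho$ loses exactly $\sigma$ more than the best belief in $[l,u]$.

Let $l(q)$ and $u(q)$ be the least and greatest $P\in[0,1]$ such that $c(P)=q$ for some $c\in\mathcal C$. Put $\sigma^*(\mathcal C)=\max_q\sigma(l(q),u(q))$.

**Theorem 3.** Let the noise drift within $\mathcal C=\mathcal S_\epsilon$ or $\mathcal C=\mathcal A_\epsilon$.

(a) With honest workers, the floor is exactly $\delta^2/4$.

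(b) With selfish workers, the floor lies between $\sigma^*(\mathcal C)$ and $\sigma^*(\mathcal C)+\delta^2/4$, where
$$\frac{\epsilon}{3\sqrt3}\le\sigma^*(\mathcal S_\epsilon)\le\frac{\delta}{3\sqrt3},\qquad\sigma^*(\mathcal A_\epsilon)=\frac\delta2-\frac{\delta^2}4.$$

The lower bounds hold for every $T$ and every mechanism allowed in Proposition 1. The upper bounds hold with an additional regret of $O(\sqrt{T\ln N})$.

The proof is in Appendix E. To first order in $\epsilon$, the whole floor in (b) comes from workers' response to the noise. Its lower bound uses miscalibrated beliefs, which the worst-case regret of [1] permits.

## VIII. Conclusion

For a fixed unknown channel, confusion between pairs of channels is the only obstacle to low time-average regret. This reduces the term $2\epsilon$ of [1] to the optimal $\epsilon^2/4$, under both full and limited feedback. For drifting symmetric noise, selfishness makes a linear term unavoidable, and its optimal coefficient is $1/(3\sqrt3)$.

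Two questions remain open for drifting noise: the second-order term of the floor with selfish workers, and the floor under limited feedback.

## Appendix A. Proof of Lemma 1

Let $u=(1+1/\sqrt3)/2$ and $l=(1+\kappa/\sqrt3)/2$. In one instance the flip rate is $\epsilon$, all beliefs are $u$, and all labels are $1$. In another the rate is $0$, all beliefs are $l$, and all labels are $0$.

Both instances have $q_i=l$, so a static mechanism outputs the same $a$ in both. By (7), the first has regret at least $\sigma(l,u)$ per slot if $a\le\rho(l,u)$, and the second does otherwise. Finally,
$$\sigma(l,u)=\frac{\epsilon}{12\sqrt3}(2+2\epsilon-\epsilon^2)\Big(2-\frac\epsilon{\sqrt3}\Big)\ge\frac{\epsilon}{3\sqrt3},\tag{8}$$
because the product of the two brackets is at least $(2+3\epsilon/2)(2-\epsilon)\ge4$. ∎

## Appendix B. Proof of Proposition 1

Choose $P,P'$ with $c(P)=c'(P')=q$ and $|P-P'|=D(c,c')$. In the first world the channel is $c$ and the labels are i.i.d. Bernoulli$(P)$. In the second the channel is $c'$ and the labels are i.i.d. Bernoulli$(P')$.

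Selfish workers all believe $P$ in the first world and $P'$ in the second. Then $q_i=q$ throughout, so they use the same strategies in both. For honest workers, let worker 1 believe $P$ and all others believe $P'$, in both worlds.

The verified labels are i.i.d. Bernoulli$(q)$ in both worlds. Hence the outputs have the same law in both, and each output is independent of the current true label. Comparing with a worker whose belief equals the label mean, and averaging over the labels, gives
$$R_T(c)\ge\mathbb E\sum_t\langle(a-P)^2\rangle_t,\qquad R_T(c')\ge\mathbb E\sum_t\langle(a-P')^2\rangle_t .$$
The triangle inequality in $L^2$ completes the proof. ∎

## Appendix C. Proof of Proposition 2

Since $\phi^t$ is an announced bijection, choosing $r_i$ amounts to choosing $z_i$. The worker's weights depend only on his own choices of $z_i$ and on the verified labels. His expected multiplier in slot $t$ is
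$$1-\alpha\langle(z_i-q_i)^2+q_i(1-q_i)\rangle_t .$$
By backward induction and independence across slots, his optimal continuation value is a positive constant times $w_i^{t+1}$. Hence $z_i=q_i$ is uniquely optimal.

The resulting report is a convex combination of $q_i$ and the numbers $c_h^\dagger(q_i)$. We have $|q_i-P_i|\le\epsilon$. Since $P_i=c^\dagger(q_i)$, the first claim in the proof of Lemma 2 gives $|c_h^\dagger(q_i)-P_i|\le D(c,c_h)$. For symmetric rates $e'\le e\le\epsilon$, this distance is $(e-e')/(1-2e')\le\epsilon$. ∎

## Appendix D. Proofs for Limited Feedback

**Proof of Theorem 2.** Necessity follows from Proposition 1.

*Incentives.* Suppose that all workers choose $z_k=q_k$ in slots $t+1,\dots,T-1$. For such a slot $\tau$, let $\bar G_k^\tau\ge0$ be worker $i$'s expectation of $G_k^\tau$. This number does not depend on the history, and
$$\mathbb E[w_k^{\tau+1}\mid\text{past}]=(1+\beta\bar G_k^\tau)w_k^\tau+\beta^2W^\tau .$$
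Thus his continuation value is $\sum_k\mu_kw_k^{t+1}$, with constants $\mu_k\ge0$ and $\mu_i\ge1$. If he is selected in slot $t$, his report affects only the term $\mu_i\beta W^tG_i^t$. Its expectation is uniquely maximized at $z_i=q_i$, which completes the backward induction.

*Regret.* Fix $i$, and condition on the past and on the verified labels of slot $t$. These labels are independent of $I_t$. Write $\pi=\pi_i^t$, and let $G=G_i^t\in[0,1]$ be evaluated at $z_i=q_i$. Using $\ln(1+x)\ge x/(1+x)$ and $\beta\le1$,
$$\begin{aligned}\mathbb E\ln\frac{w_i^{t+1}}{w_i^t}&\ge\frac{\pi\beta G}{\pi+\beta G}+\frac{(1-\pi)\beta^2}{\pi+\beta^2}\\&\ge\Big(\beta G-\frac{\beta^2}{\pi+\beta}\Big)+\Big(\frac{\beta^2}{\pi+\beta}-\beta^2\Big)=\beta G-\beta^2 .\end{aligned}$$
Also $\ln(W^{t+1}/W^t)\le\beta G_{I_t}^t+N\beta^2$. Since $w_i^{T+1}\le W^{T+1}$ and $W^1=N$,
$$\mathbb E\sum_t(G_i^t-G_{I_t}^t)\le\frac{\ln N}\beta+(N+1)\beta T=2\sqrt{(N+1)T\ln N}.$$
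By (6), it follows that
$$\mathbb E\sum_t\langle(P_{I_t}-p)^2\rangle_t\le L^*+2\kappa^{-2}\sqrt{(N+1)T\ln N}.$$
For the representative $c_h$ of the true channel, $|X_h-P_{I_t}|\le1/(\kappa T)$ by (4). Moreover, $|a-\hat a|\le1/T$. Lemma 3 now gives the stated bound. ∎

**Proof of Proposition 3.** Worker 1 believes $1$ and the others believe $1/2$. In one world the flip rate is $\epsilon$ and the labels are i.i.d. with mean $(3+\delta)/4$. In the other the rate is $0$ and the mean is $(3-\delta)/4$.

Since $\kappa(1+\delta)=1-\delta$, the verified labels have the same law in both worlds. Worker 1 is therefore selected in the same expected fraction $x$ of slots. His expected loss is $(1-\delta)/4$ in the first world and $(1+\delta)/4$ in the second, while every other worker loses $1/4$. The time-average regrets are at least $(1-x)\delta/4$ and $x\delta/4$, and one of these is at least $\delta/8$. ∎

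**Remark (the limited-feedback update of [1]).** In the notation of Definition 5 and Theorem 2 of [1], the weights are $w_i=(1-\beta)\gamma_i+\beta$. The $\gamma_i$ are not normalized, and $\alpha,\beta=\Theta(T^{-1/2})$ for fixed $N$. Each selection probability is at least $2\alpha$, so
$$\mathbb E[\gamma_i^{t+1}\mid\text{past}]\le\gamma_i^t(1-\alpha\ell_i^t/2).$$
Take two workers with constant losses $1/4$ and $1$. For $t\ge T/2$, Markov's inequality gives $\gamma_1^t\le\beta$ with probability $1-o(1)$. On that event the worse worker is selected with probability at least $1/3$. The regret is therefore at least $(1-o(1))T/8$.

## Appendix E. Proof of Theorem 3

*Lower bound in (a).* Let worker 1 believe $(1+\delta)/2$ and the others $(1-\delta)/2$. In one world, the labels are i.i.d. with mean $(1+\delta)/2$. The symmetric flip rate is $\epsilon$ on prompts with label $1$, and $0$ on the rest. The other world exchanges the roles of the two labels.

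Since $(1-\epsilon)(1+\delta)=1$, the verified labels are independent fair coins in both worlds. The two label means differ by $\delta$. The argument of Appendix B then gives regret at least $\delta^2T/4$ in one of the worlds.

*Upper bound in (a).* Put $\hat p=(\tilde p-\epsilon/2)/(1-\epsilon)$. For every channel in $\mathcal A_\epsilon$, we have $|\mathbb E\hat p-p|\le\delta/2$ and $|a-\hat p|\le3/2$. Obtain $\pi^t$ by running Prod on the losses $\frac23\langle(a-\hat p)r_i\rangle_t$. By (2),
$$\sum_t\langle(a-\hat p)(a-r_i)\rangle_t\le6\sqrt{T\ln N}.$$
For each prompt,
$$\begin{aligned}(a-p)^2-(r_i-p)^2&=2(a-\mathbb E\hat p)(a-r_i)+2(\mathbb E\hat p-p)(a-r_i)-(a-r_i)^2\\&\le2(a-\mathbb E\hat p)(a-r_i)+\delta^2/4 .\end{aligned}$$
Both $a$ and $r_i$ are determined before verification. Hence, for every $i$,
$$\mathbb E\sum_t\langle(a-p)^2-(r_i-p)^2\rangle_t\le\delta^2T/4+12\sqrt{T\ln N}.\tag{9}$$
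With $r_i=P_i$, this proves (a).

*The values of $\sigma^*$.* For $\mathcal A_\epsilon$,
$$l(q)=\max\Big\{0,\frac{q-\epsilon}{1-\epsilon}\Big\},\qquad u(q)=\min\Big\{1,\frac q{1-\epsilon}\Big\}.$$
Thus $d\le\delta$, and $q=1/2$ gives $d=\delta$ and $b=1/2$. Hence $\sigma^*=\delta(2-\delta)/4$.

For $\mathcal S_\epsilon$ and $q\ge1/2$, we have $l(q)=q$ and $u(q)=\min\{1,\frac12+(q-\frac12)/\kappa\}$. The case $q\le1/2$ is the mirror image. With $x=|2b-1|$, these formulas give $d\le\delta x$, so
$$\sigma\le\tfrac12\delta x(1-x^2)\le\delta/(3\sqrt3).$$
The lower estimate is (8).

*Lower bound in (b).* Fix $q$ attaining $\sigma^*$, with the corresponding $l$, $u$ and $\rho$. Draw the labels i.i.d. Bernoulli$(\rho)$. On a prompt with label $1$, give all workers belief $u$ and use a channel with $c(u)=q$. On a prompt with label $0$, give them belief $l$ and use a channel with $c(l)=q$.

Every resulting instance has $q_i=q$ throughout, so the workers' strategies do not depend on the draw. Each output is thus independent of the current label. By (7),
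$$\mathbb E(a-p)^2\ge\mathbb E(\rho-p)^2=\mathbb E(P_i-p)^2+\sigma^*.$$
Some instance therefore has regret at least $\sigma^*T$.

*Upper bound in (b).* Let $\phi(q)=\rho(l(q),u(q))$. In both families, $l$ and $u$ are continuous and nondecreasing. Moreover, $u$ is strictly increasing on $[0,1/2]$ and $l$ is strictly increasing on $[1/2,1]$. Since $\phi(0)=0$ and $\phi(1)=1$, the map $\phi$ is a bijection of $[0,1]$.

Compute $\pi^t$ as in (a), and set $w_i^t=N\pi_i^t$ for $t<T$. Because utility is cumulative weight, the last slot can settle each worker's account:
$$w_i^T=(N+1)T-\sum_{t<T}\Big(w_i^t+\big\langle(\phi^{-1}(r_i)-\tilde p)^2\big\rangle_t\Big)>0.$$
Worker $i$'s cumulative weight is now a constant minus his total quadratic score. His unique optimal report in each slot $t<T$ is therefore $r_i=\phi(q_i)$.

Since $P_i\in[l(q_i),u(q_i)]$, identity (7) gives $(r_i-p)^2\le(P_i-p)^2+\sigma^*$. Combine this with (9), and allow a loss of $1$ in the last slot. We obtain
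$$R\le(\sigma^*+\delta^2/4)T+12\sqrt{T\ln N}+1.\qquad∎$$
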